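\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\sat}{\mathbf{sat}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}

\title{A Short Stability Proof for a Position-Aided Inertial Navigation Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of semi-global exponential stability for the position-aided navigation observer of Berkane and Tayebi. The assumptions are theirs: a full-rank position output, bounded angular velocity, gyro bias, apparent acceleration and jerk, and an apparent acceleration that is uniformly non-collinear with the magnetic field. One Lyapunov function, which decreases from the initial time whether or not the observer saturates, replaces the four stages of the original argument. As in that argument, the translational gain is selected after the attitude gain. An example shows that the two gain thresholds cannot be made independent.
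\end{abstract}

\section{Introduction}
An inertial navigation system integrates gyroscope and accelerometer readings, and needs external measurements to keep the result from drifting. The complementary filter \cite{Mahony} corrects the attitude using directions that are known in the inertial frame. On an accelerating vehicle the accelerometer no longer supplies such a direction, so the filter is coupled with a translational observer driven by velocity \cite{Hua,Roberts,BT17} or position \cite{Grip13,BTM} measurements. Berkane and Tayebi \cite{BT21} gave a design of this kind that estimates position, velocity, attitude and gyro bias with no auxiliary state. Their main theorem is its semi-global exponential stability. Later almost-global results, see \cite{vanGoor,Tutorial}, concern different observers.

The proof in \cite{BT21} has four stages. It first bounds the time that a translational error needs to enter a small ball. It then bounds from below the time that the attitude error needs to leave a given set. Next, it shows that the saturation in the observer becomes inactive early enough for this set to be invariant. Finally, it introduces a second Lyapunov function, valid after the transient, and refers to \cite{BTM} for its derivative. We know of no other proof for this observer. The closest arguments are those of \cite{BTM} and \cite{BT17}. The latter treats a velocity-aided observer without saturation, also compares entry and exit times, and ends by making five matrices positive definite.

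In this paper, we dispense with the first three stages and reduce the fourth to the sum of two scalar inequalities. The tools are known. We measure the attitude error by its Rodrigues vector, as was done for the bias-free filter in \cite{BT16}. We use an attitude--bias cross term, as in \cite{Grip12,BT17,BT21}. We take the logarithm of the translational Lyapunov function, a device that Teel and Praly \cite{TeelPraly} used for saturated high-gain observers. The translational error variable and its dynamics come from \cite{BT21} and are derived again here. Our contribution is to combine these into one function that gives both the region of attraction and the exponential decay. No lemma from these works is invoked. We also show that the order in which the proof in \cite{BT21} selects the two gains, which the statement there leaves implicit, cannot be replaced by two independent thresholds.

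Section \ref{sec:background} fixes the notation and Section \ref{sec:problem} gives the model. Section \ref{sec:main} recalls the observer and states the theorem. Section \ref{sec:example} gives the example on the gains, and Section \ref{sec:conclusion} concludes. The proof of the theorem is Appendix \ref{app:theorem}, and it does not use the example.

\section{Background}\label{sec:background}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I$ for an identity matrix, and $e_1,e_2,e_3$ for the standard basis of $\mathbb{R}^3$. The matrix $[u]_\times$ represents the map $u'\mapsto u\times u'$. For a rotation $E\in\mathbb{SO}(3)$ of angle $\theta\in[0,\pi]$, let
\begin{equation}\label{eq:dist}
|E|:=\tfrac12\sqrt{\tr(I-E)}=\sin(\theta/2)=\tfrac12\|I-E\|.
\end{equation}
If $|E|<1$ and $(q_0,q)$ is a unit quaternion of $E$, the Rodrigues vector of $E$ is $r:=q/q_0$. It satisfies
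\begin{equation}\label{eq:rod}
E=I+\frac{2([r]_\times+[r]_\times^2)}{1+\|r\|^2},\qquad |E|^2=\frac{\|r\|^2}{1+\|r\|^2}.
\end{equation}
For $u\in\mathbb{R}^3$ we have $r^\top(u\times Eu)=(r\times u)^\top Eu$, and $r\times u$ is orthogonal to $u$ and to $[r]_\times^2u$. Hence
\begin{equation}\label{eq:triple}
(1+\|r\|^2)\,r^\top(u\times Eu)=2\|r\times u\|^2.
\end{equation}
If $\dot E=E[\omega]_\times-[\omega+w]_\times E$, the quaternion kinematics are $\dot q_0=\frac12q^\top w$ and $\dot q=q\times\omega-\frac12(q_0w-q\times w)$. The quotient rule then gives
\begin{equation}\label{eq:dr}
\dot r=r\times\omega-\tfrac12(I+N)w,\qquad N:=rr^\top-[r]_\times.
\end{equation}

The saturation $\sat_\ell(u):=\min(1,\ell/\|u\|)u$ is the nearest-point map onto the ball of radius $\ell$, so it is $1$-Lipschitz. The parameter projection \cite{Krstic} is the locally Lipschitz map with $\mathbf{P}_\ell^\epsilon(\hat\phi,u):=u$ if $\|\hat\phi\|<\ell$ or $\hat\phi^\top u\le0$, and otherwise
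\begin{equation*}
\mathbf{P}_\ell^\epsilon(\hat\phi,u):=u-\min\Big(1,\frac{\|\hat\phi\|-\ell}{\epsilon}\Big)\frac{\hat\phi^\top u}{\|\hat\phi\|^2}\,\hat\phi.
\end{equation*}
It removes a fraction of the outward radial part of $u$ when $\|\hat\phi\|\ge\ell$, and all of it when $\|\hat\phi\|\ge\ell+\epsilon$. Thus the ball $\|\hat\phi\|\le\ell+\epsilon$ is forward invariant under $\dot{\hat\phi}=\mathbf{P}_\ell^\epsilon(\hat\phi,u)$ and, for $\|\phi\|\le\ell$,
\begin{equation}\label{eq:proj}
\begin{aligned}
\|\mathbf{P}_\ell^\epsilon(\hat\phi,u)\|&\le\|u\|,\\
(\hat\phi-\phi)^\top\mathbf{P}_\ell^\epsilon(\hat\phi,u)&\le(\hat\phi-\phi)^\top u.
\end{aligned}
\end{equation}

\section{Problem Formulation}\label{sec:problem}
The setting is that of \cite{BT21}. A vehicle has attitude $R\in\mathbb{SO}(3)$, position $p$ and velocity $v$. With $x:=[p^\top,v^\top]^\top$, its motion and its position output are described by
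\begin{equation}\label{eq:plant}
\dot R=R[\omega]_\times,\quad \dot x=Ax+B(ge_3+a_I),\quad y=Cx,
\end{equation}
where
\begin{equation*}
A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix},\quad C=\begin{bmatrix}C_p&0\end{bmatrix},
\end{equation*}
and $C_p\in\mathbb{R}^{m\times3}$ has rank $3$. Here $\omega$ is the angular velocity, $ge_3$ is gravity and $a_I$ is the unknown apparent acceleration. Besides $y$, the sensors deliver
\begin{equation*}
\omega^y=\omega+b_\omega,\quad a_B=R^\top a_I,\quad m_B=R^\top m_I.
\end{equation*}
The gyro bias $b_\omega$ is constant and unknown, and the magnetic field $m_I$ is constant and known. We take $\omega$ measurable and $a_I$ locally absolutely continuous, and read differential relations almost everywhere. The following bounds are required for all $t\ge0$, with positive constants $c_0,\dots,c_5$.

\begin{assumption}\label{as:obs}
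$\|m_I\times a_I(t)\|\ge c_0$.
\end{assumption}
\begin{assumption}\label{as:acc}
$c_1\le\|a_I(t)\|\le c_2$ and $\|\dot a_I(t)\|\le c_3$.
\end{assumption}
\begin{assumption}\label{as:gyro}
$\|\omega(t)\|\le c_4$ and $\|b_\omega\|\le c_5$.
\end{assumption}

\section{Observer and Stability Analysis}\label{sec:main}
Fix positive scalars $k_b,\rho_1,\rho_2,\epsilon_b$, a level $\hat c_2>\sqrt8c_2$, and a matrix $K_0$ such that $A_0:=A-K_0C$ is Hurwitz. We call these quantities, together with $m_I$, $C_p$ and $c_0,\dots,c_5$, the \emph{data}. The two \emph{gains} left to tune are $k_R>0$ and $\gamma\ge1$. Let $L_\gamma:=\mathrm{blockdiag}(\gamma I,\gamma^2I)$ and $K=[K_p^\top\;K_v^\top]^\top:=L_\gamma K_0$. Block multiplication shows that
\begin{equation}\label{eq:scale}
L_\gamma^{-1}(A-KC)L_\gamma=\gamma A_0,\qquad L_\gamma B=\gamma^2B.
\end{equation}
In particular $A-KC$ is invertible. Its last block row is $[-K_vC_p\;\;0]$, so $K_vC_p$ is invertible too. The observer of \cite{BT21} is
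\begin{align}
\label{eq:obsR}
\dot{\hat R}&=\hat R[\omega^y-\hat b_\omega+k_R\sigma_R]_\times,\\
\dot{\hat b}_\omega&=\mathbf{P}_{c_5}^{\epsilon_b}(\hat b_\omega,-k_b\sigma_R),\\
\label{eq:obsx}
\dot{\hat x}&=A\hat x+B(ge_3+\hat Ra_B)+K(y-C\hat x)+\sigma_x,
\end{align}
with $\sigma_x:=[\sigma_p^\top,(K_pC_p\sigma_p)^\top]^\top$ and
\begin{align}
\label{eq:sigp}
\sigma_p&:=k_R(K_vC_p)^{-1}\hat R(\sigma_R\times a_B),\\
\nonumber
\sigma_R&:=\rho_1\,m_B\times\hat R^\top m_I\\
\label{eq:sigR}
&\qquad+\rho_2\,a_B\times\hat R^\top\sat_{\hat c_2}(K_v(y-C\hat x)).
\end{align}
The errors are $\tilde x:=x-\hat x$, $\tilde R:=R\hat R^\top$, $\tilde b_\omega:=b_\omega-\hat b_\omega$ and
\begin{equation}\label{eq:zeta}
\zeta:=L_\gamma^{-1}[(A-KC)\tilde x+Bh],\quad h:=(I-\tilde R)^\top a_I.
\end{equation}
We also set $\varsigma:=[|\tilde R|,\|\tilde b_\omega\|,\|\zeta\|]^\top$ and $c_b:=2c_5+\epsilon_b$. The following is \cite[Theorem 1]{BT21}, with the dependence of each constant spelled out.

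\begin{theorem}\label{th:main}
Let Assumptions \ref{as:obs}--\ref{as:gyro} hold for the system \eqref{eq:plant}, and start the observer \eqref{eq:obsR}--\eqref{eq:sigR} with $\|\hat b_\omega(0)\|\le c_5+\epsilon_b$.
\begin{enumerate}
\item[(i)] For all gains, every solution exists on $[0,\infty)$ and satisfies $\|\varsigma(t)\|\le c(1+\|\zeta(0)\|)$, where $c$ depends only on the data.
\item[(ii)] For each $\epsilon\in(0,1)$ there are $k_R^*,\nu>0$, depending only on $\epsilon$ and the data, with the following property. For all $k_R\ge k_R^*$ and $\Delta\ge0$ there is $\gamma^*\ge1$ such that, if $\gamma\ge\gamma^*$, $|\tilde R(0)|\le\epsilon$ and $\|\zeta(0)\|\le\Delta$, then $|\tilde R(t)|<1$ and
\begin{equation}\label{eq:exp}
\|\varsigma(t)\|\le Me^{-\nu t/k_R}\|\varsigma(0)\|
\end{equation}
for all $t\ge0$. The factor $M$ depends only on $\epsilon$, the data and the gains.
\end{enumerate}
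\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:theorem}.
\end{proof}

Part (i) is global uniform boundedness. Part (ii) reaches every translational error and every attitude error of less than $180^\circ$.\footnote{In \cite{BT21}, $\frac14\tr(I-E)$ is denoted by $|E|$ in the preliminaries and by $|E|^2$ in the proof. Since $\epsilon\in(0,1)$ is arbitrary, both conventions are covered.} The theorem also applies to $\tilde x$. Indeed, \eqref{eq:scale} gives $\zeta=\gamma A_0L_\gamma^{-1}\tilde x+\gamma^{-2}Bh$, where $\|h\|\le2c_2|\tilde R|$. Hence \eqref{eq:exp} makes $\tilde x$ decay exponentially, and a prescribed $\tilde x(0)$ is covered, for every $\gamma\ge1$, by $\Delta=\|A_0\|\|\tilde x(0)\|+2c_2$.

The proof rests on the function
\begin{multline}\label{eq:W}
W=\lambda\|r\|^2+\frac{\|\tilde b_\omega\|^2}{2k_b}+\frac{2}{k_R}\tilde b_\omega^\top r\\
+\mu\ln(1+\gamma^4\zeta^\top P\zeta),
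\end{multline}
where $r$ is the Rodrigues vector of $\hat R^\top R$, the positive definite matrix $P$ solves $PA_0+A_0^\top P=-I$, $\lambda>0$ is fixed by the data, and $\mu$ is proportional to $k_R/\gamma$. Since $r$ blows up at $180^\circ$, a bound on $W$ confines the attitude error, and no separate invariance argument is needed. The logarithmic term is initially of order $k_R(\ln\gamma)/\gamma$, so it is small for large $\gamma$. Its rate of decrease levels off for large $\zeta$, but so does the disturbance that passes through the saturation. The transient therefore needs no separate treatment.

\section{Example}\label{sec:example}
In Theorem \ref{th:main}, the threshold $\gamma^*$ depends on $k_R$. The same is true in the proof in \cite{BT21}, where $\gamma^*$ is determined from a radius and a time that are both of order $1/k_R$. The statement in \cite{BT21} could nevertheless be read as asserting convergence on a whole quadrant $k_R\ge k_R^*$, $\gamma\ge\gamma^*$. That reading is false, even when only the position is initialized incorrectly. Take
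\begin{equation}\label{eq:ex}
\begin{gathered}
R\equiv I,\quad b_\omega=0,\quad m_I=e_3,\quad a_I\equiv e_1,\quad C_p=I,\\
K_0=[2D\;\;D^2]^\top,\quad D=\mathrm{diag}(1,2,1),\\
\hat R(0)=I,\quad\hat b_\omega(0)=0,\\
\tilde x(0)=[-1,\tfrac14,0,0,0,0]^\top,
\end{gathered}
\end{equation}
with any admissible values for the remaining data. Assumptions \ref{as:obs}--\ref{as:gyro} hold, the eigenvalues of $A_0$ are $-1$ and $-2$, and $\zeta(0)=A_0\tilde x(0)$ does not depend on the gains.

\begin{proposition}\label{pr:order}
In the setting \eqref{eq:ex}, for all $\bar k>0$ and $\bar\gamma\ge1$ there are gains $k_R\ge\bar k$ and $\gamma\ge\bar\gamma$ such that $|\tilde R(t)|\ge1/\sqrt2$ for all $t\ge1$.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:example}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the assumptions of \cite{BT21}, semi-global exponential stability of the observer follows from the single function \eqref{eq:W}. The argument needs no entry time, no exit time and no instant after which the saturation is inactive. The translational gain is chosen after the attitude gain, and Proposition \ref{pr:order} shows that this dependence cannot be removed in general. We have not tried to optimize the constants.

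\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:theorem}
Write $k:=k_R$, $\tilde b:=\tilde b_\omega$, $\sigma:=\sigma_R$ and $w:=\tilde b+k\sigma$, so that $\dot{\hat R}=\hat R[\omega+w]_\times$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the data and, in the last subsection, on $\epsilon$. They never depend on the gains.

\subsection{Error dynamics and boundedness}
The invariance property of the projection and \eqref{eq:proj} give
\begin{equation}\label{eq:bias}
\|\tilde b\|\le c_b,\quad\|\dot{\tilde b}\|\le k_b\|\sigma\|,\quad\tilde b^\top\dot{\tilde b}\le k_b\tilde b^\top\sigma.
\end{equation}
From \eqref{eq:obsx}, \eqref{eq:sigp} and $\frac{d}{dt}\tilde R^\top=\hat R[w]_\times R^\top$ we obtain, respectively,
\begin{align*}
\dot{\tilde x}&=L_\gamma\zeta-\sigma_x,\\
(A-KC)\sigma_x&=-kB\hat R(\sigma\times a_B),\\
\dot h&=(I-\tilde R)^\top\dot a_I-\hat R(w\times a_B).
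\end{align*}
When \eqref{eq:zeta} is differentiated, the two terms in $k\sigma$ cancel. By \eqref{eq:scale}, the variable $z:=\gamma^2\zeta$ then obeys
\begin{equation}\label{eq:dz}
\dot z=\gamma A_0z+Bf,\qquad\|f\|\le2c_3|\tilde R|+c_2\|\tilde b\|,
\end{equation}
where $f:=(I-\tilde R)^\top\dot a_I-\hat R(\tilde b\times a_B)$. Since $A_0$ is Hurwitz and $\|f\|\le c$, variation of constants yields
\begin{equation}\label{eq:voc}
\|z(t)-e^{\gamma A_0t}z(0)\|\le c/\gamma.
\end{equation}
Thus $\|\zeta(t)\|\le c(1+\|\zeta(0)\|)$. All errors, including $\tilde x$, are bounded, so solutions exist for all $t\ge0$. This proves (i).

\subsection{The innovation term}
Let $E:=\hat R^\top R=R^\top\tilde RR$, so that $|E|=|\tilde R|$. The last block row of \eqref{eq:zeta} reads $K_v(y-C\hat x)=h-B^\top z$. Since $\hat R^\top m_I=Em_B$ and $\hat R^\top h=Ea_B-a_B$, we have $\sigma=\sigma_0+d$ with
\begin{align*}
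\sigma_0&:=\rho_1\,m_B\times Em_B+\rho_2\,a_B\times Ea_B,\\
d&:=\rho_2\,a_B\times\hat R^\top\big(\sat_{\hat c_2}(h-B^\top z)-h\big).
\end{align*}
The saturation is $1$-Lipschitz, and it fixes $h$ because $\|h\|\le2c_2<\hat c_2$. Hence $\|d\|\le\rho_2c_2\min(\|z\|,2\hat c_2)$, and therefore
\begin{equation}\label{eq:d}
\|d\|\le cs,\qquad s:=\frac{\|z\|}{\sqrt{1+z^\top Pz}}.
\end{equation}

The function $\rho_1\|u\times m_I\|^2+\rho_2\|u\times a\|^2$ has no zero on the compact set of pairs $(u,a)$ with $\|u\|=1$, $\|a\|\le c_2$ and $\|m_I\times a\|\ge c_0$. Let $\lambda>0$ be its minimum there. As long as $|\tilde R|<1$, the Rodrigues vector $r$ of $E$ is defined and obeys \eqref{eq:dr}. By \eqref{eq:dist}--\eqref{eq:triple} and the rotation invariance of the norm of a cross product,
\begin{equation}\label{eq:sig0}
(1+\|r\|^2)\,r^\top\sigma_0\ge2\lambda\|r\|^2,\qquad\|\sigma_0\|\le c\|r\|.
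\end{equation}

\subsection{The Lyapunov function}
Let $\xi:=[r^\top,\tilde b^\top]^\top$ and write \eqref{eq:W} as $W=U+\mu V$, where
\begin{equation*}
U:=\lambda\|r\|^2+\frac{\|\tilde b\|^2}{2k_b}+\frac2k\tilde b^\top r,\quad V:=\ln(1+z^\top Pz).
\end{equation*}
The cross term is at most $\|\xi\|^2/k$ in absolute value. So there are $k_0\ge1$ and $\beta_1,\beta_2>0$, depending only on the data, such that $\beta_1\|\xi\|^2\le U\le\beta_2\|\xi\|^2$ for all $k\ge k_0$. Take $k\ge k_0$ and set
\begin{equation*}
\bar W:=1+\beta_2\Big(\frac{\epsilon^2}{1-\epsilon^2}+c_b^2\Big).
\end{equation*}
Then $|\tilde R(0)|\le\epsilon$ implies $U(0)\le\bar W-1$. We estimate the derivatives on the set $\{U\le\bar W\}$, where $\|r\|\le c$ and hence $\|N\|\le c\|r\|$.

Since $r^\top(I+N)=(1+\|r\|^2)r^\top$, relations \eqref{eq:dr}, \eqref{eq:d} and \eqref{eq:sig0} give
\begin{align*}
\frac{d}{dt}\lambda\|r\|^2&=-\lambda(1+\|r\|^2)\,r^\top(k\sigma_0+\tilde b+kd)\\
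&\le-2k\lambda^2\|r\|^2+\lambda\|r\|\|\tilde b\|\\
&\qquad+c\|r\|^2+ck\|r\|s,
\end{align*}
where we used $\lambda\|r\|^3\|\tilde b\|\le c\|r\|^2$. For the rest of $U$, \eqref{eq:dr} and \eqref{eq:bias} give
\begin{align*}
&\frac{d}{dt}\Big(\frac{\|\tilde b\|^2}{2k_b}+\frac2k\tilde b^\top r\Big)\\
&\quad\le\tilde b^\top\sigma-\tilde b^\top(I+N)\Big(\frac{\tilde b}{k}+\sigma\Big)\\
&\qquad\quad+\frac2k\|r\|\big(c_4\|\tilde b\|+k_b\|\sigma\|\big)\\
&\quad\le-\frac1k\|\tilde b\|^2+\frac{2c_4}{k}\|r\|\|\tilde b\|+c\|r\|(\|r\|+s).
\end{align*}
In the last step the two terms $\tilde b^\top\sigma$ cancel, $\tilde b^\top N\tilde b=(r^\top\tilde b)^2\ge0$, $|\tilde b^\top N\sigma|\le c\|r\|\|\sigma\|$ and $\|\sigma\|\le c(\|r\|+s)$. We add the two estimates and use $k\ge1$ together with Young's inequality in the forms
\begin{align*}
\lambda\|r\|\|\tilde b\|&\le k\lambda^2\|r\|^2+\|\tilde b\|^2/(4k),\\
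(2c_4/k)\|r\|\|\tilde b\|&\le4c_4^2\|r\|^2+\|\tilde b\|^2/(4k),\\
ck\|r\|s&\le k\lambda^2\|r\|^2/2+c^2ks^2/(2\lambda^2).
\end{align*}
The result is
\begin{equation*}
\dot U\le-\Big(\frac{k\lambda^2}{2}-c\Big)\|r\|^2-\frac{1}{2k}\|\tilde b\|^2+cks^2.
\end{equation*}
Choose $k_R^*\ge k_0$ so that the bracket is at least $1/2$ for $k\ge k_R^*$. Next, \eqref{eq:dz} and Young's inequality give
\begin{equation*}
\dot V=\frac{-\gamma\|z\|^2+2z^\top PBf}{1+z^\top Pz}\le-\frac\gamma2s^2+\frac{2\|P\|^2}{\gamma}\|f\|^2,
\end{equation*}
and $\|f\|\le c\|\xi\|$ because $|\tilde R|\le\|r\|$. So there is $\alpha>0$, depending only on $\epsilon$ and the data, such that for $k\ge k_R^*$ and on $\{U\le\bar W\}$,
\begin{equation}\label{eq:two}
\dot U\le-\frac{\|\xi\|^2}{2k}+\alpha ks^2,\qquad
\dot V\le-\frac\gamma2s^2+\frac\alpha\gamma\|\xi\|^2.
\end{equation}

Now let $\mu:=4\alpha k/\gamma$, and choose $\gamma^*\ge1$ so that every $\gamma\ge\gamma^*$ satisfies
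\begin{equation*}
\gamma\ge4\alpha k\big(1+\ln(1+\gamma^4\|P\|\Delta^2)\big).
\end{equation*}
Then $\mu(1+V(0))\le1$, so $\mu\le1$ and $W(0)<\bar W$. Since $\mu\gamma/2=2\alpha k$ and $\mu\alpha/\gamma=\mu^2/(4k)$, the inequalities \eqref{eq:two} add up to
\begin{equation}\label{eq:dW}
\dot W\le-\frac{\|\xi\|^2}{4k}-\alpha ks^2\qquad\text{on }\{W\le\bar W\}.
\end{equation}
On this set $r$ is bounded, so $|\tilde R|$ is bounded away from $1$, and $W$ cannot increase. Hence $|\tilde R|<1$ and $W\le\bar W$ for all $t\ge0$. In particular $\mu(1+V)\le1+\bar W$, and so
\begin{equation*}
\|P\|s^2\ge1-e^{-V}\ge\frac{V}{1+V}\ge\frac{\mu V}{1+\bar W}.
\end{equation*}
As $\|\xi\|^2\ge U/\beta_2$ and $k\ge1$, \eqref{eq:dW} implies
\begin{equation*}
\dot W\le-\frac{2\nu}{k}W,\qquad2\nu:=\min\Big\{\frac{1}{4\beta_2},\frac{\alpha}{\|P\|(1+\bar W)}\Big\}.
\end{equation*}
Finally, on $\{W\le\bar W\}$ we have $|\tilde R|\le\|r\|\le c|\tilde R|$ and
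\begin{equation*}
e^{-\bar W/\mu}z^\top Pz\le1-e^{-V}\le V\le z^\top Pz.
\end{equation*}
So $W$ lies between two positive multiples of $\|\varsigma\|^2$, with factors that depend only on $\epsilon$, the data and the gains. This proves \eqref{eq:exp}.\hfill$\square$

\section{Proof of Proposition \ref{pr:order}}\label{app:example}
We use a classical shooting argument in $k:=k_R$. For moderate $k$ the attitude estimate returns directly to the true attitude. For very large $k$ it follows a transient that winds once around the magnetic field. Some gain must then leave it trapped between the two outcomes.

\emph{Reduction to one angle.} In the setting \eqref{eq:ex}, the equations for $(\hat R,\hat b_\omega,z)$ leave invariant the set on which $\hat R=\exp(\theta[e_3]_\times)$, $\hat b_\omega$ is parallel to $e_3$, and both blocks of $z$ are orthogonal to $e_3$. Take $\theta(t)\in\mathbb{R}$ continuous with $\theta(0)=0$, and identify $e_1,e_2$ with $1,i\in\mathbb{C}$. We have $B^\top A_0=[-D^2\;\;0]$, and the upper left block of $e^{A_0\tau}$ is $(I-\tau D)e^{-\tau D}$. By \eqref{eq:voc}, $1-B^\top z(t)=F(\gamma t)+\delta(t)$, where
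\begin{equation*}
F(\tau):=1+\gamma^2\big[(\tau-1)e^{-\tau}+i(1-2\tau)e^{-2\tau}\big]
\end{equation*}
and $|\delta|\le c/\gamma$ uniformly in $k$ and $t$. Since $h=1-e^{i\theta}$, equations \eqref{eq:obsR} and \eqref{eq:sigR} reduce to
\begin{equation}\label{eq:theta}
\dot\theta=-e_3^\top\hat b_\omega+k\rho_2\chi\,\mathrm{Im}\big(e^{-i\theta}(F+\delta)\big),
\end{equation}
where $\chi:=\min(1,\hat c_2/|F+\delta-e^{i\theta}|)$ and $\|\hat b_\omega\|\le c_b$.

Fix $k_1>\max(\bar k,k_R^*,2c_b/\rho_2)$, where $k_R^*$ is given by Theorem \ref{th:main} for $\epsilon=1/2$. Then fix $\gamma\ge\bar\gamma$ so large that Theorem \ref{th:main}(ii) applies with $k_R=k_1$, and that
\begin{equation*}
|\delta|\le\tfrac18,\qquad|F|\ge1,\qquad|F(\gamma t)-1|\le\tfrac18\ \text{ for }t\ge1.
\end{equation*}
The second condition can be met because $\mathrm{Re}\,F\ge1$ for $\tau\ge1$ and the bracket in $F$ has no zero on $[0,1]$. From now on only $k\in[k_1,\infty)$ varies.

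\emph{Two trapping regions.} For $t\ge1$ we have $|F+\delta-e^{i\theta}|\le9/4<\hat c_2$, because $c_2\ge1$. Thus $\chi=1$ and
\begin{equation*}
|\dot\theta+k\rho_2\sin\theta|\le c_b+k\rho_2/4<k\rho_2.
\end{equation*}
So $\dot\theta$ has the sign of $-\sin\theta$ whenever $|\sin\theta|=1$, and neither $\{|\theta|<\pi/2\}$ nor $\{|\theta|>3\pi/2\}$ can be left from time $1$ on. Let $S_1$ and $S_2$ be the sets of $k$ for which $\theta(t)$ lies in the first, respectively the second, region at some $t\ge1$. They are disjoint, and they are open in $[k_1,\infty)$ by continuous dependence on $k$. For $k=k_1$, Theorem \ref{th:main} shows that $|\theta|<\pi$ at all times and that $\theta\to0$. Hence $k_1\in S_1$.

\emph{Large gains are not in $S_1$.} The curve $F$ starts at $1-\gamma^2+i\gamma^2$. It meets the real axis only at $\tau=1/2$, where it is negative and passes into the lower half-plane, and it tends to $1$. So $F(\gamma t)$ has a continuous argument $\varphi(t)$ with $\varphi(0)\in(0,3\pi/4)$ and $\varphi(t)\to2\pi$. The derivative $\dot\varphi$ is bounded, and $\chi\ge\chi_0$ for some $\chi_0>0$ independent of $k$ and $t$. Whenever $\varphi-\theta=\pm3\pi/4$, equation \eqref{eq:theta} gives
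\begin{equation*}
\pm\dot\theta\ge k\rho_2\chi_0\Big(\frac{1}{\sqrt2}-\frac18\Big)-c_b,
\end{equation*}
which exceeds $\sup|\dot\varphi|$ for large $k$. For such $k$ we have $|\varphi-\theta|<3\pi/4$ at all times. Hence $\liminf_{t\to\infty}\theta\ge5\pi/4$ and $k\notin S_1$.

Thus $S_1$ is a nonempty proper subset of the connected set $[k_1,\infty)$, and some $k\ge k_1$ belongs to neither $S_1$ nor $S_2$. For this gain, $\pi/2\le|\theta(t)|\le3\pi/2$ for all $t\ge1$, and so $|\tilde R(t)|=|\sin(\theta(t)/2)|\ge1/\sqrt2$.\hfill$\square$

\begin{thebibliography}{13}
\bibitem{Mahony}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

\bibitem{Hua}
M.-D. Hua, ``Attitude estimation for accelerated vehicles using GPS/INS measurements,'' \emph{Control Eng. Pract.}, vol.~18, no.~7, pp.~723--732, 2010.

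\bibitem{Roberts}
A.~Roberts and A.~Tayebi, ``On the attitude estimation of accelerating rigid-bodies using GPS and IMU measurements,'' in \emph{Proc. 50th IEEE Conf. Decision and Control and European Control Conf.}, 2011.

\bibitem{BT17}
S.~Berkane and A.~Tayebi, ``Attitude and gyro bias estimation using GPS and IMU measurements,'' arXiv:1703.05696, 2017.

\bibitem{Grip13}
H.~F. Grip, T.~I. Fossen, T.~A. Johansen, and A.~Saberi, ``Nonlinear observer for GNSS-aided inertial navigation with quaternion-based attitude estimation,'' in \emph{Proc. American Control Conf.}, 2013, pp.~272--279.

\bibitem{BTM}
S.~Berkane, A.~Tayebi, and S.~de Marco, ``A nonlinear navigation observer using IMU and generic position information,'' \emph{Automatica}, vol.~127, 109513, 2021.

\bibitem{BT21}
S.~Berkane and A.~Tayebi, ``Nonlinear estimation for position-aided inertial navigation systems,'' arXiv:2103.13955, 2021.

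\bibitem{vanGoor}
P.~van Goor, T.~Hamel, and R.~Mahony, ``Constructive equivariant observer design for inertial navigation,'' arXiv:2308.11124, 2023.

\bibitem{Tutorial}
S.~Berkane, ``Aided inertial navigation systems: A tutorial using modern Lie group methods,'' arXiv:2603.07143, 2026.

\bibitem{BT16}
S.~Berkane and A.~Tayebi, ``On the design of attitude observers on the special orthogonal group $SO(3)$,'' arXiv:1606.06208, 2016.

\bibitem{Grip12}
H.~F. Grip, T.~I. Fossen, T.~A. Johansen, and A.~Saberi, ``Attitude estimation using biased gyro and vector measurements with time-varying reference vectors,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~5, pp.~1332--1338, 2012.

\bibitem{TeelPraly}
A.~Teel and L.~Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33, no.~5, pp.~1443--1488, 1995.

\bibitem{Krstic}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. New York: Wiley, 1995.
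\end{thebibliography}
\end{document}
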